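# Privacy Preserving Multi-Agent Planning in Time Polynomial in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent planner is PST-indistinguishable if its messages depend only on the public part of the problem and on the public projection of its search tree. Beimel and Brafman introduced this guarantee for Secure MAFS. That algorithm can take time exponential in the number of reachable states, whereas ordinary search, which detects duplicate states, takes polynomial time. We ask whether this loss is necessary. Let $\sigma$ be a public bound on the number of reachable states plus the length of the input. We prove that a deterministic PST-indistinguishable planner with running time polynomial in $\sigma$ exists if and only if P = NP. If each public history is consistent with at most $w$ states, time $\sigma^{O(w)}$ suffices, and under the Exponential Time Hypothesis the exponent must be $\Omega(w)$. We also give a deterministic planner that is polynomial in $\sigma$ in all domains and reveals the search tree only up to simulation equivalence. Unless P = NP, no strictly coarser equivalence that is preserved by parallel composition and renaming admits such a planner.

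## 1. Introduction

Organizations that plan together often wish to keep their internal workings to themselves. A carrier will announce that it can deliver a shipment, but not which truck it would use or where that truck will be afterwards. Distributed planners therefore exchange only the public parts of states and replace the private parts by identifiers.

This conflicts with duplicate detection. Forward search is polynomial in the number of states because it notices when two paths reach the same state. MAFS (Nissim & Brafman, 2014) can do so if each private state has a fixed identifier. But then the carrier reveals that two sequences of deliveries leave its fleet in the same position, and it may eventually reveal the shape of its private state space.

Beimel and Brafman (2018) proposed a guarantee that excludes such leaks. A planner is *PST-indistinguishable* if its messages are determined by the public part of the problem and by the public projection of the search tree (PST), which records the executable sequences of public actions. They establish this guarantee for a version of Secure MAFS (Brafman, 2015). Their algorithm merges some nodes, but it may send $2^n$ of them on a problem with $2n+1$ states. Can any planner give the same guarantee in time polynomial in the number of states?

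We know of no earlier treatment of this question. The closest negative result is due to Tožička, Štolba, and Komenda (2017), who show that certain families of planners cannot be complete, efficient and strongly private at once. It does not cover arbitrary algorithms or PST-indistinguishability. Later work measures the leakage of existing planners (Štolba, Fišer, & Komenda, 2019) and shows that a version of Secure MAFS is not strongly private (Caspari, Mattmüller, & Schulte, 2020). General secure computation (Goldreich, Micali, & Wigderson, 1987) does not settle the question, because the adversary here is unbounded and sees every message.

We answer the question, and we determine how the guarantee can be relaxed to regain efficiency. Time is measured against a public bound $\sigma$ on the number of reachable states plus the input length. Planners are deterministic unless stated otherwise.

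- A polynomial-time PST-indistinguishable planner exists if and only if P = NP (Theorem 3). One that works only on solvable two-agent problems already gives NP = RP. If it may also be randomized, with small constant errors in correctness and privacy, it still collapses the polynomial hierarchy (Theorem 5).
- If every PST node hides at most $w$ states, time $\sigma^{O(w)}$ suffices (Theorem 2). Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor (Theorem 4).
- The PST merges all siblings that carry the same public action. Suppose that instead we delete a node only when such a sibling can imitate it step by step. This leakage, the search tree up to *simulation equivalence*, is attainable in polynomial time in all domains (Theorem 1). Unless P = NP, no strictly coarser equivalence preserved by parallel composition and renaming is attainable (Theorem 6).

Sections 2 and 3 describe the model and the privacy guarantees. Section 4 develops one algorithm and derives all the upper bounds from it. Section 5 proves the lower bounds.

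## 2. The Model

We use privacy preserving MA-STRIPS, as in Beimel and Brafman (2018). A problem $\Pi$ is a STRIPS problem whose actions are divided among agents $\varphi_1,\dots,\varphi_k$. Each proposition is public or private to one agent. A private action mentions only its owner's private propositions, and a public action may also mention public ones. The goal is public.

Let $\Sigma_i$ be the set of public actions of $\varphi_i$, and let $\Sigma=\bigcup_i\Sigma_i$. All agents know the *public projection* of $\Pi$: the names, owners, public preconditions and public effects of these actions, the public initial state, and the goal. A *plan* is the sequence of public actions in a solution. We write $N$ for the number of reachable states, and the *size* of $\Pi$ is $N$ plus the length of its description.

It is convenient to describe search trees by labeled graphs.

**Definition 1.** A *process* $X$ consists of a finite alphabet, a finite set of states, a root, and edges $v\xrightarrow{a}v'$ labeled by letters. Its set of *traces*, $\mathrm{tr}(X)$, consists of the labels of paths from the root.

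- $X$ is *deterministic* if no state has two outgoing edges with the same letter.
- $X$ is *layered* if all paths from the root to a given state have the same length, called the *level* of that state.
- The *parallel composition* $X\parallel Y$ has the union of the two alphabets, and its states are pairs. On a shared letter both components move. On any other letter only the component that has this letter moves.
- For a map $f$ from the alphabet of $X$ to another alphabet, the *renaming* $f(X)$ applies $f$ to every label.

We discard unreachable states and identify isomorphic processes.

**Definition 2** (Milner, 1971). Let $X$ and $Y$ have the same alphabet. A relation between their states is a *simulation* if, whenever $u$ is related to $v$ and $u\xrightarrow{a}u'$, there is an edge $v\xrightarrow{a}v'$ with $u'$ related to $v'$. We write $u\le v$ if some simulation relates $u$ to $v$, and $X\le Y$ if this holds for the roots. *Simulation equivalence*, denoted $\equiv$, means that $\le$ holds in both directions.

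We use the following standard facts. The relation $\le$ is a preorder and is computable in polynomial time (Henzinger, Henzinger, & Kopke, 1995). If $X\le Y$ then $\mathrm{tr}(X)\subseteq\mathrm{tr}(Y)$, and the converse holds when $Y$ is deterministic. Both $\equiv$ and *trace equivalence* (having the same traces) are preserved by composition and renaming.

A problem $\Pi$ defines $k+1$ processes. The deterministic process $M_0$, over $\Sigma$, applies the public parts of actions to public states. The process $M_i$, over $\Sigma_i$, acts on the private states of $\varphi_i$. It has an edge $p\xrightarrow{a}p'$ if some sequence of private actions, followed by the private part of $a$, leads from $p$ to $p'$. The roots are the initial states. Let

$$T(\Pi)=M_0\parallel M_1\parallel\dots\parallel M_k .$$

Its states $g=(g_0,\dots,g_k)$ are reachable states of $\Pi$, so there are at most $N$ of them.

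Unfolding $T(\Pi)$ gives the search tree with its private nodes contracted. Merging equally labeled siblings in this tree gives the PST. Thus, two problems with the same public projection have the same PST exactly when their processes $T$ are trace equivalent.

The *width* of $\Pi$ is the largest number of states of $T(\Pi)$ reached by a single trace, that is, the largest number of distinct states behind one PST node. A problem without private actions has width 1.

## 3. Privacy Guarantees

Our assumptions are the following.

- The agents follow the algorithm. The adversary is unbounded and sees all messages, but not the duration of local computations.
- The *public input* consists of the public projection and an upper bound $\sigma$ on the size of $\Pi$.
- The public input and the earlier messages determine who speaks next. Together with the speaker's part of the problem, they determine the next message. Randomized planners appear only in Section 5.3.
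- The last message is the output. It is a plan if one exists, and "none" otherwise.

The *transcript* is the sequence of all messages. A planner is *efficient* if its total computation time is polynomial in $\sigma$. Our algorithms use $\sigma$ only to give up on unsolvable problems. Section 5.3 gives a lower bound that demands nothing on such problems.

**Definition 3.** Let $\approx$ be an equivalence on processes. A planner is *$\approx$-indistinguishable* if it has the same transcript on any two problems $\Pi,\Pi'$ that have the same public input and satisfy $T(\Pi)\approx T(\Pi')$.

This is Beimel and Brafman's $\beta$-indistinguishability, where $\beta$ returns the public input and the class of $T(\Pi)$. For trace equivalence it is PST-indistinguishability.

Simulation equivalence also hides the private actions and the number of private states. It hides whether two paths meet, what an agent could do in situations that never arise, and every alternative that another one dominates. What it can reveal beyond the PST is early commitment. A carrier that accepts an order and then chooses between two destinations has the same traces as one that must choose privately before accepting. The second does not simulate the first.

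**Example.** Secure MAFS, as given by Beimel and Brafman, is not efficient. Consider a problem with no private propositions, whose state consists of a position $j\in\{0,\dots,n\}$ and a bit. Two agents move alternately. Each move increases $j$ and sets the bit to either value, and the goal is $j=n$. There are $2n+1$ reachable states. An agent merges two nodes only if they agree on the public state and on the other agent's identifier. By induction, the nodes of one level carry distinct identifiers of the agent that created them, so none of their children are merged. Level $n$ has $2^n$ nodes.

## 4. An Efficient Algorithm

Instead of sending nodes, the agents will send a graph that represents the whole tree explored so far. Its vertices are identified according to their behavior within the explored depth, rather than according to private states. We first give the algorithm with this step left abstract.

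Planners that exchange automata are known (Fabre, Jezequel, Haslum, & Thiébaux, 2010; Tožička, Jakubův, Komenda, & Pěchouček, 2016). An automaton of an agent's local plans, however, may describe behavior that the other agents never enable. We avoid this by advancing one level at a time. The induction is similar in spirit to the assume-guarantee rule for simulation of Henzinger, Qadeer, Rajamani, and Taşıran (2002).

### 4.1 A Generic Algorithm

In this subsection, $\approx$ is either simulation equivalence or trace equivalence.

**Definition 4.** A *canonical form* for $\approx$ maps each layered process $H$ to an encoding of a layered process $\mathrm{red}(H)\approx H$ with no more states than $H$, so that $H\approx H'$ implies $\mathrm{red}(H)=\mathrm{red}(H')$.

Let $H$ be a layered process over $\Sigma$ whose levels are less than $d$. The process $\mathrm{ext}_d(H)$ has one new state, and an edge to it with every letter from every state of level $d-1$. This operation clearly preserves trace equivalence. It also preserves $\equiv$: restrict each simulation to pairs of equal level, and relate the two new states.

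**Algorithm 1.** Canonical Forward Search

1. If the initial state satisfies the goal, output the empty plan and halt. Otherwise, let $H$ be the process over $\Sigma$ with one state and no edges.
2. For $d=1,\dots,\sigma$:
   - (a) Every agent computes $H\gets\mathrm{red}(\mathrm{ext}_d(H)\parallel M_0)$.
   - (b) For $i=1,\dots,k$, agent $\varphi_i$ computes $H\gets\mathrm{red}(H\parallel M_i)$ and sends it to all agents.
   - (c) If some trace of $H$ leads $M_0$ to a goal state, output the lexicographically first such trace and halt.
3. Output "none".

Each composition could multiply the size of $H$. We show that it does not, by identifying $H$ at every step.

Write $T=T(\Pi)$. For $d\ge1$ and $0\le i\le k$, define a layered process $T_{d,i}$ as follows. For $j<d$, level $j$ consists of the pairs $(g,j)$ such that $T$ has a path of length $j$ from its root to $g$. The edges between these levels are those of $T$. Level $d$ has a single state $\bot$. There is an edge $(g,d-1)\xrightarrow{a}\bot$ if and only if

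- $a$ is enabled in $M_0$ at $g_0$, and
- if $a\in\Sigma_l$ with $l\le i$, then $a$ is enabled in $M_l$ at $g_l$.

Let $T_{0,k}$ consist of $\bot$ alone. The traces of $T_{d,k}$ are the traces of $T$ of length at most $d$.

**Claim 1.** *In iteration $d$, we have $H\approx T_{d,0}$ after step (a), and $H\approx T_{d,i}$ after the turn of $\varphi_i$.*

*Proof.* The operations applied to $H$ preserve $\approx$, and $\equiv$ implies $\approx$. By induction, it suffices to prove

$$\mathrm{ext}_d(T_{d-1,k})\parallel M_0\equiv T_{d,0}\qquad\text{and}\qquad T_{d,i-1}\parallel M_i\equiv T_{d,i}.$$

For the first equivalence, relate $((g,j),g_0)$ to $(g,j)$ on levels $j<d-1$. On level $d-1$, relate $(\bot,g_0)$ to $(g,d-1)$. Relate all states of level $d$. On both sides, the letters enabled below level $d-1$ are those enabled at $g$, and the letters enabled on level $d-1$ are those enabled at $g_0$. Since $M_0$ is deterministic, this relation and its inverse are simulations.

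For the second equivalence, we omit levels from the notation and again relate all states of level $d$. The map $g\mapsto(g,g_i)$ shows that $T_{d,i}\le T_{d,i-1}\parallel M_i$.

In the other direction, map $(g,p)$ to the state $g[p]$ obtained from $g$ by replacing $g_i$ with $p$. The root is mapped to the root. Consider an edge $(g,p)\xrightarrow{a}(g',p')$ that does not enter level $d$. If $a\in\Sigma_i$, then $p\xrightarrow{a}p'$ in $M_i$, and the other private components do not change. If $a\notin\Sigma_i$, then $p'=p$, and the edge neither reads nor changes component $i$. In both cases $g[p]\xrightarrow{a}g'[p']$. Finally, on level $d-1$ a letter is enabled at $(g,p)$ exactly when it satisfies the two conditions in the definition of $T_{d,i}$ at $g[p]$. ∎

**Claim 2.** *Algorithm 1 is a $\approx$-indistinguishable planner, and its plan has the fewest possible public actions. If $\mathrm{red}$ is computable in polynomial time, the planner is efficient.*

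*Proof.* By Claim 1, step (c) examines exactly the traces of $T$ of length at most $d$. A shortest plan has fewer than $N\le\sigma$ public actions. This proves correctness and optimality.

By Claim 1 and Definition 4, the message of $\varphi_i$ in iteration $d$ is $\mathrm{red}(T_{d,i})$. These messages and the public input determine the output. For privacy, it remains to show that $T\approx T'$ implies $T_{d,i}\approx T'_{d,i}$ when the public projections agree.

For simulation equivalence, restrict a simulation from $T$ to $T'$ to pairs reached by a common trace. Related states then have the same public part, and a letter enabled at the first is enabled at the second. Copying the relation to each level and adding $(\bot,\bot)$ gives $T_{d,i}\le T'_{d,i}$. The other direction is symmetric.

For trace equivalence, the traces of $T_{d,i}$ shorter than $d$ are those of $T$. A word $ua$ of length $d$ is a trace if and only if $u\in\mathrm{tr}(T)$, $ua\in\mathrm{tr}(M_0)$, and, when $a\in\Sigma_1\cup\dots\cup\Sigma_i$, also $ua\in\mathrm{tr}(T)$. So $\mathrm{tr}(T)$ and the public projection determine $\mathrm{tr}(T_{d,i})$.

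We turn to the running time. The process $\mathrm{red}(T_{d,i})$ has at most $dN+1$ states. Agents construct only the reachable parts of compositions. Steps (a) and (c) meet at most $N(|\Sigma|+1)$ public states. In step (b), every state of $M_i$ that is met is reached by the $\Sigma_i$-letters of a trace of $T$, and so is a component of a state of $T$. The private states that follow it by private actions are parts of reachable states of $\Pi$. Its edges can therefore be found by searching at most $N$ private states. Hence every step takes polynomial time. ∎

### 4.2 Pruning Dominated Nodes

The next claim is a simple case of simulation minimization (Bustan & Grumberg, 2003). We include a proof because we need identical encodings.

**Claim 3.** *Simulation equivalence has a canonical form that is computable in polynomial time.*

*Proof.* Call an edge $v\xrightarrow{a}u$ *maximal* if every edge $v\xrightarrow{a}u'$ with $u\le u'$ also has $u'\le u$. By induction on height, define

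$$t(v)=\{(a,t(u)) : v\xrightarrow{a}u\text{ is maximal}\}.$$

Regard these sets as states, with $t\xrightarrow{a}t'$ when $(a,t')\in t$. Every edge is dominated by a maximal one, so $t(v)\equiv v$ by induction.

We show that $v\equiv v'$ implies $t(v)=t(v')$, even for states of different processes. Let $v\xrightarrow{a}u$ be maximal. There are a maximal edge $v'\xrightarrow{a}u'$ and an edge $v\xrightarrow{a}u''$ with $u\le u'\le u''$. Maximality gives $u''\le u$. Hence $u\equiv u'$, and $t(u)=t(u')$ by induction. Thus $t(v)\subseteq t(v')$, and equality follows by symmetry.

Let $\mathrm{red}(H)$ consist of the pairs $(j,t)$ such that $t$ is reachable in $j$ steps from $t(\text{root})$. It depends only on the class of $H$. Each of its states is $(j,t(v))$ for a state $v$ of level $j$, so it has no more states than $H$.

To construct it, compute $\le$, delete the edges that are not maximal, merge equivalent states within each level, and discard unreachable states. To encode it, number the states from the last level upwards, ordering each level by the sorted lists of pairs (letter, number of successor). Distinct states of a level have distinct lists, so the encoding is unique. ∎

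Claims 2 and 3 give our first result.

**Theorem 1.** *There is an efficient $\equiv$-indistinguishable planner for all problems, with any number of agents. It returns a plan with the fewest public actions.*

### 4.3 Merging All Siblings

There are two ways to reduce the leakage to the PST. The first changes the agents' processes, and the second changes the canonical form.

**Theorem 2.** *There is a PST-indistinguishable planner that runs in time $\sigma^{O(w)}$ on problems of width $w$.*

*Proof.* Each agent replaces $M_i$ by its subset automaton, restricted to nonempty sets and built on demand. The agents then run the planner of Theorem 1.

The new composition $\hat T$ is deterministic and has the same traces as $T$. If a trace leads it to $(g_0,B_1,\dots,B_k)$, then the states of $T$ reached by that trace form the set $\{g_0\}\times B_1\times\dots\times B_k$. This set is nonempty and has at most $w$ elements, so $\hat T$ has at most $N^w$ states.

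The proofs of Claims 1 and 2 apply with $\hat T$ in place of $T$ and with $N^w$ as the bound on its number of states. The running time is $\sigma^{O(w)}$, and the transcript depends only on the public input and the simulation class of $\hat T$. Since $\hat T$ is deterministic, its traces determine this class. ∎

**Claim 4.** *If P = NP, there is an efficient PST-indistinguishable planner.*

*Proof.* Among the layered processes that have the same traces as $H$ and the fewest states, let $\mathrm{red}(H)$ be the one with the lexicographically first encoding. Trace equivalence of layered processes is in coNP. If P = NP it is in P, and $\mathrm{red}(H)$ can be found by polynomially many NP queries, hence in polynomial time. Apply Claim 2. ∎

## 5. Lower Bounds

A planner is not required to compute the PST, and its simulator may be unbounded. So the difficulty of comparing two PSTs does not by itself make private planning hard. We show that privacy forces the transcript to perform this comparison. Informally, an agent may not disclose what it would do after a history until it is certain that the history can occur. Its partner must therefore, in effect, certify the histories it can produce.

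The exchange of inputs that we use is the classical argument that AND cannot be computed privately (Chor & Kushilevitz, 1991; Kushilevitz, 1992). Computational hardness was derived from indistinguishability requirements by Beimel, Carmi, Nissim, and Weinreb (2008) for search problems, and by Goldwasser and Rothblum (2007) for obfuscation.

### 5.1 A Speaker and a Listener

**Definition 5.** A *congruence* is an equivalence $\approx$ that relates only processes with equal alphabets, and for which $X\approx Y$ implies $X\parallel Z\approx Y\parallel Z$ and $f(X)\approx f(Y)$, for all $Z$ and $f$.

Any process over $\Sigma_i$ can be realized as $M_i$. Use private propositions $\mathit{idle}$, $\mathit{at}_v$ for each state, and $\mathit{next}_a$ for each letter. Initially $\mathit{idle}$ and $\mathit{at}_{\text{root}}$ hold. For each edge $v\xrightarrow{a}v'$, a private action requires $\mathit{idle}$ and $\mathit{at}_v$ and replaces them by $\mathit{next}_a$ and $\mathit{at}_{v'}$. The public action $a$ requires $\mathit{next}_a$ and replaces it by $\mathit{idle}$.

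Fix an alphabet $\Gamma$ and a length $D$. For a process $X$ over $\Gamma$ and a set $S\subseteq\Gamma^D$ of at most two words, define a two-agent problem $\Pi(S,X)$.

- The public propositions are $\mathit{ready}$, $\mathit{done}$, and $\mathit{said}_a$ for $a\in\Gamma$. Initially only $\mathit{ready}$ holds. The goal is $\mathit{done}$.
- The *speaker* has, for each $a\in\Gamma$, a public action $a$ that requires $\mathit{ready}$ and replaces it by $\mathit{said}_a$. Its process is $X$.
- The *listener* has, for each $a\in\Gamma$, a public action $\bar a$ that requires $\mathit{said}_a$ and replaces it by $\mathit{ready}$. It also has a public action $\mathit{win}$ that requires $\mathit{ready}$ and replaces it by $\mathit{done}$.
- The listener's process is deterministic and always enables every $\bar a$. It remembers the word heard so far while this word is a prefix of a word in $S$, and otherwise stays in a sink. It enables $\mathit{win}$, leading to the sink, exactly when the word heard is in $S$.

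The public projection depends only on $\Gamma$. The size is bounded by a fixed polynomial in $|\Gamma|$, $D$ and the length of $X$. The plans are the sequences $\pi_z=z_1\bar z_1\cdots z_D\bar z_D\,\mathit{win}$ for $z\in S\cap\mathrm{tr}(X)$.

**Claim 5.** *(a) If $\approx$ is a congruence and $X\approx Y$, then $T(\Pi(S,X))\approx T(\Pi(S,Y))$.*

*(b) If $S\cap\mathrm{tr}(X)=S'\cap\mathrm{tr}(X)$, then $T(\Pi(S,X))\equiv T(\Pi(S',X))$.*

*Proof.* For (a), the two processes are compositions of $X$ and of $Y$ with the same process.

For (b), relate states that are reached by a common trace and contain the same state of $X$. Their public parts agree, so all moves other than $\mathit{win}$ match. The word spoken so far is a trace of $X$, so it is in $S$ exactly when it is in $S'$. Hence $\mathit{win}$ matches as well. ∎

Fix a planner, and let $\tau(S,X)$ be its transcript on $\Pi(S,X)$. In each argument below, one polynomial bound $\sigma$ is used for all the problems involved. Induction on the messages gives the rectangle property:

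$$\tau(S,X)=\tau(S',Y)\ \Longrightarrow\ \tau(S,Y)=\tau(S,X).\tag{1}$$

**Claim 6.** *Let $\approx$ be a congruence containing $\equiv$, and let the planner be $\approx$-indistinguishable. If $X\approx Y$, then $\tau(\emptyset,X)=\tau(\emptyset,Y)$. If some $z\in\Gamma^D$ is a trace of $Y$ but not of $X$, then $\tau(\emptyset,X)\neq\tau(\emptyset,Y)$.*

*Proof.* The first statement follows from Claim 5(a). For the second, Claim 5(b) gives $\tau(\{z\},X)=\tau(\emptyset,X)$. If this also equals $\tau(\emptyset,Y)$, then (1) gives $\tau(\{z\},Y)=\tau(\emptyset,X)$. But the first of these transcripts ends with $\pi_z$, and the second ends with "none". ∎

Each use of privacy here changes the input of only one agent. The lower bounds therefore hold even when there is no eavesdropper and each agent needs protection only from the other.

### 5.2 The Cost of PST-Indistinguishability

We encode formulas by automata in a standard way (see Stockmeyer & Meyer, 1973; Fernau & Krebs, 2017). Let $F$ be a CNF formula with $n$ variables and $m$ clauses, and take $\Gamma=\{0,1\}$ and $D=n$. Divide the clauses into $w$ groups of at most $\lceil m/w\rceil$ each.

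For each group, build a deterministic layered process that reads an assignment. Its state records the position and the set of clauses of the group that are not yet satisfied. Omit the edges that would make this set empty. Let $X_{F,w}$ be the union of these $w$ processes, with their roots identified. It has at most $1+wn2^{\lceil m/w\rceil}$ states, and its traces of length $n$ are the assignments that falsify $F$.

Let $Y_n$ be the deterministic process with $n+1$ states whose traces are all words of length at most $n$. If $F$ is unsatisfiable, $X_{F,w}$ and $Y_n$ have the same traces. Otherwise, a satisfying assignment is a trace of $Y_n$ only. By Claim 6, every PST-indistinguishable planner satisfies

$$F\text{ is unsatisfiable}\iff\tau(\emptyset,X_{F,w})=\tau(\emptyset,Y_n).\tag{2}$$

All problems used to derive (2) have two agents and width at most $w$.

**Theorem 3.** *An efficient PST-indistinguishable planner exists if and only if P = NP. The same holds for planners restricted to two agents.*

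*Proof.* One direction is Claim 4. For the other, take $w=m$. Then $\sigma$ is polynomial in the length of $F$, and by (2) two runs of the planner decide satisfiability. ∎

The Exponential Time Hypothesis (ETH), together with the sparsification lemma, gives a constant $\delta>0$ such that no deterministic algorithm decides 3-SAT on $m$ clauses in time $2^{\delta m}\mathrm{poly}(m)$ (Impagliazzo, Paturi, & Zane, 2001).

**Theorem 4.** *Assume ETH. There is a $\gamma>0$ such that, for every sufficiently large fixed $w$, no planner for two-agent problems of width at most $w$ is PST-indistinguishable on these problems and runs in time $O(\sigma^{\gamma w})$.*

*Proof.* Apply (2) to a 3-CNF formula, where we may assume $n\le3m$. We can take $\sigma=2^{O(m/w)}\mathrm{poly}(m)$, with an absolute constant in the exponent. Building the two problems and running the planner takes time $2^{c(\gamma+1/w)m}\mathrm{poly}(m)$, where $c$ is an absolute constant and the polynomial may depend on $w$. For $\gamma=\delta/(2c)$ and $w\ge2c/\delta$, this contradicts ETH. ∎

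### 5.3 Solvable Problems and Random Coins

The proof of Theorem 3 runs the planner on unsolvable problems, on which Secure MAFS need not halt. We now avoid such problems, and also allow errors. The listener will have two words, and the planner cannot prefer each of them to the other.

**Theorem 5.** *Consider a planner whose polynomial time bound, correctness and privacy are required only on solvable two-agent problems.*

*(a) If it is deterministic and PST-indistinguishable, then NP = RP.*

*(b) Let $\varepsilon=1/1000$. Suppose the agents use private coins and output a plan with probability at least $1-\varepsilon$. Suppose also that problems with the same public input and PST have transcript distributions within statistical distance $\varepsilon$. Then coNP ⊆ AM, and the polynomial hierarchy collapses.*

*Proof.* We analyze a planner as in (b), of which (a) is a special case. Now $\tau(S,X)$ is a distribution. Write $\mathrm{SD}$ for statistical distance, and let $\mathrm{BC}(\mu,\nu)=\sum_t\sqrt{\mu(t)\nu(t)}$. Since $1-\mathrm{SD}(\mu,\nu)=\sum_t\min(\mu(t),\nu(t))$, we have $\mathrm{SD}\ge1-\mathrm{BC}$.

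The probability of a transcript is a product of a factor depending on $S$ and a factor depending on $X$. This gives the cut-and-paste identity (Bar-Yossef, Jayram, Kumar, & Sivakumar, 2004):

$$\mathrm{BC}(\tau(S,X),\tau(S',Y))=\mathrm{BC}(\tau(S,Y),\tau(S',X)).\tag{3}$$

Given $F$, choose $r,y\in\{0,1\}^n$ uniformly and independently. Put $F_r(x)=F(x\oplus r)$, $X=X_{F_r,m}$ and $Y=Y_n$. Define two distributions:

- $\mu_0$ outputs $(r,y,\tau(\{y\},Y))$.
- $\mu_1$ outputs $(r,y,\tau(\{y\},X))$ if $y$ falsifies $F_r$, and $(r,y,*)$ otherwise, where $*$ is not a transcript.

Both can be sampled in polynomial time, running the planner only on solvable problems. If $F$ is unsatisfiable, Claim 5(a) gives $\mathrm{SD}(\mu_0,\mu_1)\le\varepsilon$.

Suppose that $x$ satisfies $F$, and put $z=x\oplus r$. Then $z$ and $y$ are uniform and independent, and $z\notin\mathrm{tr}(X)$. For $z\neq y$, let $p(z,y)$ be the probability that $\tau(\{z,y\},Y)$ ends with $\pi_y$. As $p(z,y)+p(y,z)\le1$, with probability at least $1/2$ either $z=y$ or $p(z,y)\le1/2$. Fix such $r$ and $y$.

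If $y$ satisfies $F_r$, as it does when $z=y$, the two conditional distributions have distance 1. Otherwise, the four problems formed from $\{y\}$ or $\{z,y\}$ and from $X$ or $Y$ are all solvable. The output $\pi_y$ has probability at least $1-\varepsilon$ under $\tau(\{y\},X)$ and at most $1/2$ under $\tau(\{z,y\},Y)$. Applying Cauchy–Schwarz on this event and on its complement gives

$$\mathrm{BC}(\tau(\{y\},X),\tau(\{z,y\},Y))\le\sqrt{1/2}+\sqrt\varepsilon .$$

By (3), the same bound holds for $\tau(\{y\},Y)$ and $\tau(\{z,y\},X)$. By Claim 5(b), the latter distribution is within $\varepsilon$ of $\tau(\{y\},X)$. Therefore

$$\mathrm{SD}(\tau(\{y\},Y),\tau(\{y\},X))\ge1-\sqrt{1/2}-\sqrt\varepsilon-\varepsilon>1/4 .$$

Averaging over $r$ and $y$ gives $\mathrm{SD}(\mu_0,\mu_1)>1/8$.

For (a), compute both samples with the same $r$ and $y$. They never differ if $F$ is unsatisfiable, and they differ with probability at least $1/2$ otherwise. So SAT is in RP.

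For (b), we conclude as Goldwasser and Rothblum (2007) do. For constants $0<\beta<\alpha^2<1$, the problem of deciding whether two distributions sampled by given circuits have distance more than $\alpha$ or at most $\beta$ has a statistical zero-knowledge proof (Sahai & Vadhan, 2003). Its complement is therefore in AM (Fortnow, 1989; Aiello & Håstad, 1991). Taking $\alpha=1/8$ and $\beta=\varepsilon$ gives coNP ⊆ AM, which collapses the polynomial hierarchy (Boppana, Håstad, & Zachos, 1987). ∎

### 5.4 Between Pruning and Merging

One might hope for an efficient planner whose leakage lies between that of Theorem 1 and the PST. We rule this out for every congruence.

**Theorem 6.** *Let $\approx$ be a congruence that strictly contains simulation equivalence. If there is an efficient $\approx$-indistinguishable planner, even for two agents, then P = NP.*

The theorem follows at once from Claim 6 and the next claim. A reduction that covers a whole range of equivalences was given by Sawa and Jančar (2001), who proved P-hardness. Here we need coNP-hardness with a short distinguishing trace, and all we know about $\approx$ is that it identifies one extra pair of processes. We use many copies of that pair to show that $\approx$ cannot detect whether a process has to predict its future.

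**Claim 7.** *For every congruence $\approx$ that strictly contains $\equiv$, there is a polynomial-time map from CNF formulas $F$ to processes $X,Y$ over a fixed alphabet and a polynomially bounded length $D$, with the following properties. If $F$ is unsatisfiable, then $X\approx Y$. Otherwise, some word of length $D$ is a trace of $Y$ but not of $X$.*

*Proof.* Fix $U\approx V$ with $U\not\le V$. We proceed in five steps.

*Step 1: a prediction that is right at least once.* Let $\le_0$ relate all states of $U$ to all states of $V$. Let $u\le_{j+1}v$ if every edge $u\xrightarrow{a}u'$ is matched by an edge $v\xrightarrow{a}v'$ with $u'\le_jv'$. These relations decrease and stabilize at $\le$. For $u\not\le v$, the *rank* of $(u,v)$ is the least $j$ with $u\not\le_jv$. Ranks are positive. Let $h$ be the rank of the pair of roots.

Let $\Delta\ge2$ bound the out-degrees of $U$. At each state that has outgoing edges, list all of them as edges $1,\dots,\Delta$, with repetitions if needed. If $u\not\le v$, there is an edge $u\xrightarrow{a}u'$ such that every edge $v\xrightarrow{a}v'$ gives a pair $(u',v')$ of smaller rank. Let $c(u,v)$ be an index of that edge. If $u\le v$, put $c(u,v)=1$.

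A sequence $c_1,\dots,c_h\in\{1,\dots,\Delta\}$ drives a walk $u_0,\dots,u_h$ from the root of $U$. Step $j$ takes edge $c_j$, or stays in place if there is no outgoing edge. Suppose that $V$ follows this walk from its root through $v_0,\dots,v_h$, reading the same letters and staying in place when the walk does. Then

$$c_j\neq c(u_{j-1},v_{j-1})\quad\text{for some }j\le h.\tag{4}$$

Otherwise the rank would decrease $h$ times from $h$ and remain positive.

*Step 2: the reduction.* Let $F$ have $n$ variables and $m$ clauses. Put $\ell=\lceil2\Delta\ln m\rceil$ and $R=h^\ell$. Since $h$ and $\Delta$ are constants, $R$ is polynomial in $m$.

The alphabet consists of $0$, $1$, the brackets $\langle$ and $\rangle$, and a letter $e$. A *block* is a word $\langle x\rangle$ with $x\in\{0,1\}^n$. A *full word* consists of $R$ blocks followed by $e$, and $D$ is its length. Let $Y$ be the deterministic process with $D+1$ states whose traces are the prefixes of full words.

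The process $X$ reads the same format. On each opening bracket it chooses a set of at most $\Delta$ clauses. While reading $x$, it drops the clauses that are satisfied. On the closing bracket it sets a permanent flag if any clause remains. It enables the final $e$ only if the flag is set. Its state consists of the position, the set and the flag, so it has polynomial size.

Clearly $X\le Y$. If $x$ satisfies $F$, then $\langle x\rangle^Re$ is a trace of $Y$ but not of $X$. From now on, assume that $F$ is unsatisfiable, and let $\chi(x)$ be the first clause falsified by $x$. The processes below appear only in the analysis, so their size does not matter.

*Step 3: intermediate processes.* Let $Z(s,r)$ be the following tree. It reads prefixes of full words. On each opening bracket it chooses a *guess*, which is any set $B$ of at most $s$ clauses. A node records the whole history, including the guesses. A block $\langle x\rangle$ is a *hit* if $\chi(x)$ belongs to its guess. The final $e$ is enabled exactly when there have been at least $r$ hits.

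Guessing all clauses shows that $Y\le Z(m,R)$. If $s\le\Delta$, copying the guesses shows that $Z(s,1)\le X$, because a hit sets the flag.

*Step 4: exchanging hits for smaller guesses.* Put $s'=s-\lfloor s/\Delta\rfloor$. We construct processes $E(U)$ and $E(V)$ such that

$$Z(s,hr)\le E(U)\approx E(V)\le Z(s',r).\tag{5}$$

Fix a partition of each guess $B$ into parts $B^1,\dots,B^\Delta$, each with at least $\lfloor|B|/\Delta\rfloor$ elements. The function $b-\lfloor b/\Delta\rfloor$ is nondecreasing on the integers, so $|B\setminus B^c|\le s'$. The *index* of a hit is the $c$ for which $\chi(x)\in B^c$.

On each branch of $Z(s,hr)$, assign the first $h$ hits to group 1, the next $h$ to group 2, and so on up to group $r$. The indices of the hits in group $i$ drive a walk in $U$, which we call walk $i$. Whenever a hit moves walk $i$ along an edge labeled $a$, relabel the closing bracket of its block by a new letter $(a,i)$. This label depends only on the path leading to the bracket, so we obtain a well-defined tree $C$. Its alphabet consists of the five original letters and all pairs $(a,i)$.

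For $W\in\{U,V\}$, let $W_i$ be $W$ with each letter $a$ renamed $(a,i)$. Let $f$ send every $(a,i)$ to the closing bracket and fix the original letters. Define

$$E(W)=f(C\parallel W_1\parallel\dots\parallel W_r).$$

Replacing one copy at a time gives $E(U)\approx E(V)$. Also $Z(s,hr)\le E(U)$, since $U_i$ can always take the edge prescribed by walk $i$.

For the last inequality in (5), we answer any path of $E(V)$ step by step in $Z(s',r)$. We need only specify the guesses and check the final $e$. Suppose that $C$ opens a block with guess $B$. If $hr$ hits have already occurred, answer with the empty guess. Otherwise, let $i$ be the group of the next hit, $u$ the current state of walk $i$, and $v$ the current state of $V_i$. Answer with $B\setminus B^{c(u,v)}$. If the block is a hit of $C$ whose index differs from $c(u,v)$, it is also a hit of the answer.

If the path reaches $e$, then $C$ has had at least $hr$ hits, and each $V_i$ has followed all $h$ steps of walk $i$. By (4), the answer has a hit in each of the $r$ groups, so it can also read $e$. The pairs consisting of the endpoint of a path and the endpoint of its answer form a simulation. This proves (5).

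*Step 5: closing the chain.* Put $s_0=m$ and $s_{j+1}=s_j-\lfloor s_j/\Delta\rfloor$. The sequence is nonincreasing, and $s_{j+1}\le(1-\frac1{2\Delta})s_j$ while $s_j\ge\Delta$. Hence $s_\ell\le\Delta$. Apply (5) to pass from $Z(s_j,h^{\ell-j})$ to $Z(s_{j+1},h^{\ell-j-1})$ for each $j<\ell$. Together with Step 3, this gives a chain $Y=K_0,K_1,\dots,K_q=X$ of processes over one alphabet, in which each link is $\le$ or $\approx$.

For processes over one alphabet, $K\le K'$ implies $K\parallel K'\equiv K$. We show by induction that $Y\parallel K_j\approx Y$. For $j=0$, we have $Y\parallel Y\equiv Y$. If $K_j\approx K_{j+1}$, the step follows because $\approx$ is a congruence. If $K_j\le K_{j+1}$, then

$$Y\parallel K_{j+1}\ \approx\ Y\parallel K_j\parallel K_{j+1}\ \equiv\ Y\parallel K_j\ \approx\ Y .$$

Thus $Y\parallel X\approx Y$. Since $X\le Y$, we also have $Y\parallel X\equiv X$. Therefore $X\approx Y$. ∎

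Theorem 6 shows that, unless P = NP, the leakage of Theorem 1 is minimal among congruences that admit an efficient planner. It does not address congruences incomparable with simulation equivalence, or leakage functions that do not come from congruences.
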